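# Worst-case Gaps Left by Valid Inequalities for the TSP

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goemans determined how much the classical inequalities for the travelling salesman problem can raise the subtour bound. We prove lower bounds on the integrality gap that they leave. We construct metric instances on which the comb inequalities, and even all split cuts of rank one for the subtour polytope, give no improvement, although the ratio of the optimum tour to the subtour bound tends to $\frac{131}{107}>\frac{11}{9}$. For combs, Goemans' results imply a gap of only $\frac65$. In the graphical setting, that is, without degree constraints, we also show that clique trees leave a gap of at least $\frac{32}{27}$, and that the comb, clique tree, path, crown and hypohamiltonian inequalities together leave a gap of at least $\frac{245}{214}>\frac87$.

## 1 Introduction

Cutting-plane codes for the symmetric travelling salesman problem (TSP) start from the subtour relaxation and add further inequalities, above all combs. Goemans [8] measured the *strength* of a class of inequalities by the largest factor by which it can raise the subtour bound in the graphical setting. He found $\frac{10}{9}$ for combs, $\frac87$ for clique trees and $\frac43$ for path inequalities.

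Strength describes a class on the instances that suit it best. We ask how far from the optimum the bound can remain once the whole class has been added. The three-path instance has ratio tending to $\frac43$, so Goemans' results show that combs leave a gap of at least $\frac43\cdot\frac9{10}=\frac65$, and clique trees a gap of at least $\frac76$. If either estimate were exact, the conjecture that the subtour relaxation has gap $\frac43$ would follow. The same reasoning gives nothing once the path inequalities are included.

We show that neither estimate is exact. Our main example has a gap of more than 22%, of which combs close nothing. This remains true with the degree constraints and with all Chvátal–Gomory and split cuts of rank one. A variant withstands all five classes in Goemans' table at once. Table 1 lists the results.

**Table 1: Lower bounds on the remaining gap.** The first three rows hold with degree constraints. The last three, and the middle column, are for the graphical setting.

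| Inequalities added | Implied by [8] | This paper | Ref. |
|---|---|---|---|
| Comb | $6/5$ | $131/107\approx1.224$ | Cor. 5 |
| Split cuts, one round | – | $131/107$ | Cor. 5 |
| Split cuts, $k$ rounds | – | $1+\frac{2}{3k+6}$ | Cor. 5 |
| Comb, path, crown, hypohamiltonian | 1 | $7/6\approx1.167$ | Cor. 10 |
| Clique tree | $7/6$ | $32/27\approx1.185$ | Thm. 11 |
| All five classes | 1 | $245/214\approx1.145$ | Cor. 13 |

We know of no published improvement on $\frac65$ or $\frac76$. Pegden and Sevekari [14] show that combs of bounded size leave a gap $1+\varepsilon$ on random Euclidean instances. Cheung [2] shows that the ratio $\frac43$ survives any fixed number of Lovász–Schrijver rounds, but his result does not cover combs.

The closest earlier construction is the $k$-donut of Boyd and Sebő [1], a ring of long cycles joined by squares of $\frac12$-edges. We use their squares, but replace the ring by a subdivided graph of higher connectivity. The idea that Eulerian pieces must be joined by a doubled tree also underlies the honeycomb inequalities for routing problems [5].

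Section 2 fixes notation and Section 3 describes the instances. The bounds of Table 1 are proved in Section 4 and discussed in Section 5. Section 6 records what remains open.

## 2 Background material

Vectors are indexed by the edges of the complete graph on $V$. Costs $c$ are nonnegative and satisfy the triangle inequality. We write $\delta(S)$ for the set of edges with exactly one end in $S$, and $\delta(S,S')$ for the set of edges between disjoint sets $S$ and $S'$. The *subtour polyhedron* and the *subtour polytope* are

$$SP=\{x\ge0: x(\delta(S))\ge2 \text{ for } \emptyset\ne S\subsetneq V\},\qquad P=\{x\in SP: x(\delta(v))=2\text{ for } v\in V\}.$$

Let $Z^*$ be the minimum cost of a Hamiltonian cycle, or equivalently of a connected spanning multigraph with even degrees. For a relaxation $Q$, let $Z_Q=\min\{cx:x\in Q\}$. The *gap* of $Q$ is the supremum of $Z^*/Z_Q$ over all instances. In the *graphical setting*, inequalities are added to $SP$ in the forms given in [8], which we recall as needed.

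A *clique tree* [10] has $h$ pairwise disjoint *handles* and $t$ pairwise disjoint *teeth*, all subsets of $V$. Every tooth has a vertex outside the handles, every handle meets an odd number (at least three) of teeth, and the intersection graph is a tree. Its inequality is

$$\sum_H x(\delta(H))+\sum_T x(\delta(T))\ge 3t+2h-1. \tag{1}$$

A *comb* [9] is a clique tree with one handle.

The *split closure* [4] of a polytope $Q$ is the intersection, over all integral vectors $\pi$ and integers $\pi_0$, of the sets

$$\operatorname{conv}\{x\in Q:\ \pi x\le\pi_0\ \text{ or }\ \pi x\ge\pi_0+1\}.$$

Let $P^0=P$ and let $P^{k+1}$ be the split closure of $P^k$. The points of $P^1$ satisfy all Chvátal–Gomory cuts for $P$. These include the domino-parity inequalities [12] and the combs. To derive a comb, add the degree equations on $H$ and the constraints $x(E(S))\le|S|-1$ for $S=T,\ T\cap H,\ T\setminus H$ over all teeth $T$, then halve and round down. Here $E(S)$ is the set of edges inside $S$.

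## 3 A family of instances

Let $r\ge3$, and let $D$ be a simple $r$-regular, $r$-edge-connected graph with $n$ vertices and $m$ edges. Such graphs exist for every even $n>r$ [11]. Choose integers $q\ge1$ and $p_e\ge3$ for $e\in E(D)$.

We build a graph $G$ by keeping the vertices of $D$, called *hubs*, and replacing each edge $e=uv$ by a *link*. The link consists of:

- a *bead*, which is a cycle of $2p_e$ new vertices with edges of length 1;
- two *connectors*, which are edges of length $q$ joining $u$ and $v$ to two opposite vertices of the bead.

These two vertices divide the bead into two *arcs* of $p_e$ edges each. The cost $c$ is the shortest path distance in $G$. Let $\chi$ be the incidence vector of $E(G)$, and let $L=\sum_e(2p_e+2q)$.

**Lemma 1** *Suppose that every cycle $C$ of $D$ satisfies*

$$\sum_{e\in C}(p_e-2)\ge 2q(|C|-1). \tag{2}$$

*Then $Z_{SP}=c\chi=L$ and $Z^*=L+2q(n-1)$.*

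**Proof:** The graph $G$ is 2-edge-connected, so $Z_{SP}\le c\chi\le L$. For the reverse inequality we adapt the dual solution used for paths in [8]. For each arc, take with multiplier $\frac12$ the subtour constraints of its interior vertices and of its whole interior. For each bead, take its subtour constraint with multiplier $q$. The sum is an inequality $ax\ge L$ whose coefficient on each edge of $G$ is the length of that edge. As a nonnegative combination of cuts, $a$ satisfies the triangle inequality. Hence $a\le c$ and $Z_{SP}\ge L$.

Now expand an optimum tour into a connected spanning multigraph with even degrees on the edges of $G$. All multiplicities along an arc have the same parity. An odd arc costs at least $p_e$. An even arc can omit at most one edge, so it costs at least $2p_e-2\ge p_e$.

The two connectors of a link have the same parity, which we call the parity of the link, and at least one of them is used. Thus every link costs at least $2p_e+2q$. An odd link has an even arc, and so costs at least $p_e-2$ more than this. An even link that uses both connectors costs at least $2q$ more.

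The links that use both connectors form a connected spanning subgraph of $D$. The odd links have even degree at every hub, so they split into edge-disjoint cycles. Deleting one edge from each cycle preserves connectivity and leaves at least $n-1$ links. By (2), the extra cost is at least $2q$ for each link left. So $Z^*\ge L+2q(n-1)$.

For equality, use every bead once. Double both connectors on the links of a spanning tree of $D$, and one connector on every other link. □

**Corollary 2** *The parameters can be chosen so that (2) holds and $Z^*/L$ tends to*

1. *$1+\frac{2}{3r}$, for any $r\ge3$, with $p_e=2q+2$ for all $e$;*
2. *$\frac{131}{107}$, for $r=3$.*

**Proof:** In the first case $L=rn(3q+2)$, and we let $n$ and $q$ grow. For $r=3$ this already gives $\frac{11}9$.

For the second case we construct cubic graphs with edge weights $u_e\le\frac19$ such that every cycle has weight at most 1. Start from $K_4$ with $u=0$. In one step, replace a vertex by the Petersen graph minus a vertex, attaching the three old edges to its three vertices of degree two. This standard operation preserves 3-edge-connectivity. Give the twelve new edges weight $\frac19$, and lower the weight of each of the three old edges by $\frac7{18}$.

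A cycle inside the new piece has at most nine edges. A cycle passing through the piece uses two of the three old edges, and at most seven new edges because the Petersen graph is not Hamiltonian. It therefore weighs no more than the corresponding old cycle. The total weight rises by $\frac16$.

After $j$ steps, $n=4+8j$, $m=6+12j$ and $\sum_eu_e=j/6$. Let $q$ be a multiple of 9 and put $p_e=2q(1-u_e)+2$. Then (2) holds and $L=2q(3m-j/3)+4m$. As $q$ and $j$ grow, $Z^*/L$ tends to $1+8/(36-\frac13)=\frac{131}{107}$. □

Let $\delta_G(S)=\delta(S)\cap E(G)$ and $d(S)=|\delta_G(S)|$. A set *separates hubs* if it contains some hubs but not all.

**Lemma 3** *Let $S$ be a nonempty proper subset of $V(G)$.*

*(a) $d(S)\ge2$, and each bead has an even number of edges in $\delta_G(S)$.*

*(b) If $S$ separates hubs, then $\delta_G(S)$ meets at least $r$ links.*

*(c) If $S$ does not separate hubs and $\delta_G(S)$ has no bead edge, then $S$ or its complement is a union of beads, and $d(S)$ is even.*

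*(d) If $d(S)=2$ and $\delta_G(S)$ contains a connector, then $S$ is the bead of that connector or its complement.*

**Proof:** Part (a) holds because $G$ is 2-edge-connected and beads are cycles. Part (b) is the edge-connectivity of $D$. In (c), the side without hubs consists of whole beads, each contributing two connectors. In (d), part (a) excludes bead edges, and then (b) and (c) apply. □

## 4 Gaps left by TSP inequalities

### 4.1 Comb inequalities and split cuts

To meet the degree constraints, we replace some vertices by several copies at distance zero. This does not change $Z^*$. The bound $Z_{SP}\ge L$ also persists, by the same multipliers. If positive distances are wanted, add a small constant to all of them, which shifts the objective by a constant on $P$.

**Theorem 4** *Assume (2). Replace each hub by $2r$ copies, and each bead vertex incident with a connector by two copies. On the resulting instance, $Z_{P^{r-2}}=Z_P=L$.*

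With Corollary 2, this gives our main result.

**Corollary 5**

1. *The gap of $P^1$ is at least $\frac{131}{107}$.*
2. *The gap left by the comb inequalities is at least $\frac{131}{107}$, with or without degree constraints.*
3. *For every $k\ge1$, the gap of $P^k$ is at least $1+\frac2{3k+6}$.*

For the proof, arrange the copies of each hub in a cycle of length $2r$, and call every second edge of this cycle a *gate*. In each bead, give each arc its own copy of each duplicated vertex, and join the two copies of each such vertex by a gate. Every hub and every bead is now a cycle with one gate for each incident connector. Assign the gates to these connectors bijectively.

A connector $f$ has a gate $aa'$ at its hub and a gate $bb'$ at its bead. Together with the *cross edges* $ab$ and $a'b'$, they form the *square* of $f$.

Choose numbers $z_f\in[0,1]$ with $z_f+z_{f'}=1$ for the two connectors of each link. Define $x(z)$ to be:

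- $z_f$ on the two cross edges of $f$;
- $1-z_f$ on the two gates of $f$;
- 1 on all other edges of the cycles, and 0 elsewhere.

This vector satisfies the degree constraints and has cost $L$. Say that $z$ has *level* $j$ if at most $j$ links have values $\{0,1\}$ and all other links have values $\frac12,\frac12$. Call the latter links *free*.

**Lemma 6** *If $z$ has level $r-2$, then $x(z)\in P$.*

**Proof:** Put $x=x(z)$, and suppose that $S$ is a maximal nonempty proper subset with $x(\delta(S))<2$. Suppose an edge of value 1 joins $S$ to $v\notin S$. Then $x(\delta(S\cup\{v\}))\le x(\delta(S))$, and $S\cup\{v\}\neq V$ because $x(\delta(v))=2$. This contradicts maximality.

The non-gate edges of the cycles form disjoint paths, whose ends are exactly the vertices of the squares. We have just shown that $S$ is a union of these paths. So an even number of squares have an odd number of vertices in $S$. Each such square contributes 1 to $x(\delta(S))$, so there is none. A square meeting $S$ in two opposite vertices contributes 2, so there is none of these either. Hence a square that meets the cut does so in exactly its two gates or exactly its two cross edges.

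If one gate of a bead is cut, then so is the other, since the bead is a cycle. The two squares would contribute $2(1-z_f)+2(1-z_{f'})=2$. Thus no gate is cut, and $S$ is a union of whole hubs and beads.

If $S$ separates hubs, at least $r$ links have a square whose cross edges are cut. At least two of these links are free, and each contributes 1. Otherwise some bead is separated from both of its hubs, and it contributes $2z_f+2z_{f'}=2$. Both cases contradict $x(\delta(S))<2$. □

**Proof of Theorem 4:** We use the half-integrality induction of Chvátal, Cook and Hartmann [3], which Cornuéjols and Li [7] applied to split cuts. We claim that $x(z)\in P^k$ whenever $0\le k\le r-2$ and $z$ has level $r-2-k$. Lemma 6 is the case $k=0$.

Let $k\ge1$, and let $\pi$ and $\pi_0$ be integral. By induction $x(z)\in P^{k-1}$, so we may assume $\pi_0<\pi x(z)<\pi_0+1$. Taking one variable $z_f$ per link, $\pi x(z)$ is an affine function with integer coefficients and integer constant term. Therefore $\pi x(z)=\pi_0+\frac12$, and some free link has a nonzero coefficient.

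Setting the variable of that link to 0 and to 1 gives two points with midpoint $x(z)$. By induction, both lie in $P^{k-1}$. One has $\pi x\le\pi_0$ and the other has $\pi x\ge\pi_0+1$. This proves the claim.

Taking all links free gives a point of $P^{r-2}$ of cost $L$. □

### 4.2 Path inequalities

For the rest of Section 4 we work in the graphical setting, without copies of vertices.

A path inequality [6] is given by an odd $k\ge3$ and a partition of $V$ into sets $A$, $Z$ and $B^i_j$, where $1\le i\le k$, $1\le j\le n_i$ and $n_i\ge2$. Only $A$ and $Z$ may be empty. Let $T_i=\bigcup_jB^i_j$. Define $\varphi$ to be 0 on $A$, 1 on $Z$ and $\frac{j-1}{n_i-1}$ on $B^i_j$. Comparing coefficients, the inequality in [8] can be written as

$$\sum_{uv}|\varphi(u)-\varphi(v)|\,x_{uv}+\sum_{i=1}^k\frac{x(\delta(T_i))}{n_i-1}\ \ge\ 1+\sum_{i=1}^k\frac{n_i+1}{n_i-1}. \tag{3}$$

**Theorem 7** *If $r\ge4$, then $\chi$ satisfies every path inequality.*

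For $K\subseteq E(G)$, let $\epsilon(K)=1$ if $K$ has an even number of bead edges, and $\epsilon(K)=0$ otherwise.

**Lemma 8** *Let $r\ge4$, and let $B_1,\dots,B_s$ be disjoint nonempty sets with union $T\ne V$. Let $K_j$ be the set of edges of $G$ between $B_1\cup\dots\cup B_j$ and $B_{j+1}\cup\dots\cup B_s$. Then*

$$d(T)+\sum_{j=1}^{s-1}\bigl(|K_j|-1-\epsilon(K_j)\bigr)\ge2 .$$

**Proof:** We use induction on $s$. The case $s=1$ is Lemma 3(a). If the $j$th term is nonnegative, merge $B_j$ with $B_{j+1}$. So we may assume that each $K_j$ is empty or a single connector.

If $K_j$ is empty, its term is $-2$, and we add the inequalities for $B_1,\dots,B_j$ and for $B_{j+1},\dots,B_s$. So assume that every $K_j$ is a single connector. If $K_{j-1}=K_j$, then $B_j$ has no edge to the rest of $T$. Deleting $B_j$ lowers $d(T)$ by at least 2 and removes one term $-1$, so induction applies again.

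In the remaining case, consecutive sets are joined by one connector, and there are no other edges between the sets. The claim becomes $\sum_j(d(B_j)-3)\ge-1$.

Two consecutive sets cannot both have $d=2$, since by Lemma 3(d) they would be complementary. For $1<j<s$ we have $d(B_j)\ne3$. Indeed, a cut of three edges containing two connectors has no bead edge by (a), does not separate hubs by (b), and so contradicts (c). Hence between any two sets with $d=2$ lies a set with $d\ge4$, and the claim follows. □

**Proof of Theorem 7:** Define $K^i_j$ from $B^i_1,\dots,B^i_{n_i}$ as in Lemma 8. For $0\le\tau<1$, let $H_\tau=\{v:\varphi(v)\le\tau\}$. The edges of $\delta_G(H_\tau)$ inside $T_i$ form the set $K^i(\tau)=K^i_j$ with $j=\lfloor\tau(n_i-1)\rfloor+1$. Let $R(\tau)$ be the set of edges of $\delta_G(H_\tau)$ that lie inside no $T_i$.

At $x=\chi$, the first sum in (3) equals $\int_0^1d(H_\tau)\,d\tau$. So the left-hand side of (3) is

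$$\sum_i\frac{d(T_i)+\sum_j|K^i_j|}{n_i-1}+\int_0^1|R(\tau)|\,d\tau .$$

By Lemma 8, this is at least

$$\sum_i\frac{n_i+1}{n_i-1}+\int_0^1\Bigl(|R(\tau)|+\sum_i\epsilon(K^i(\tau))\Bigr)d\tau .$$

If the integrand vanished at $\tau$, then $\delta_G(H_\tau)$ would have an odd number of bead edges, since $k$ is odd. This contradicts Lemma 3(a). So the integrand is always at least 1. □

### 4.3 Crown and hypohamiltonian inequalities

Both classes are defined by a partition of $V$ into cells, with coefficient 0 inside a cell.

A crown inequality [13] has cells $U_1,\dots,U_{4k}$ in cyclic order, with $k\ge2$. Cells at cyclic distance $i<2k$ have coefficient $4k-6+i$, and opposite cells have coefficient $2k-2$. The right-hand side is $12k(k-1)-2$.

In a hypohamiltonian inequality [6], the $k$ cells are the vertices of an edge-maximal hypohamiltonian graph. Adjacent cells have coefficient 1, other pairs have coefficient 2, and the right-hand side is $k+1$.

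**Theorem 9** *The vector $\chi$ satisfies all crown and hypohamiltonian inequalities.*

**Proof:** If every cell has $d=2$, shrinking the cells turns $G$ into a Hamiltonian cycle on the cells, and the inequality holds by its validity. Otherwise the sum of $d$ over the cells, being even, exceeds twice their number by at least 2.

In the hypohamiltonian case, at least $k+1$ edges then join different cells. In the crown case, the dual solution of [8] bounds the left-hand side from below by

$$(k-1)\sum_{i=1}^{4k}d(U_i)+\Bigl(k-\frac32\Bigr)\sum_{i=1}^{2k}d(U_i\cup U_{i+2k}).$$

This is at least $(k-1)(8k+2)+4k(k-\frac32)=12k(k-1)-2$. □

Combs are the path inequalities with all $n_i=2$. Taking $r=4$ in Corollary 2 gives the following.

**Corollary 10** *In the graphical setting, the comb, path, crown and hypohamiltonian inequalities together leave a gap of at least $\frac76$.*

### 4.4 Clique tree inequalities

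Let $\Theta_\ell$ be the graph consisting of three internally disjoint paths of $\ell\ge5$ unit edges with common ends. Arguing as for arcs in Lemma 1, its shortest path costs have $Z_{SP}=3\ell$ and $Z^*=4\ell-2$.

**Theorem 11** *Let $Q$ be $SP$ with all clique tree inequalities added. On $\Theta_\ell$,*

$$\tfrac{27}8(\ell-4)\le Z_Q\le\tfrac{27}8\ell .$$

*Hence the gap of $Q$ is at least $\frac{32}{27}$.*

**Theorem 12** *Let $G$ be as in Section 3, let $\chi^Y$ be the incidence vector of its set $Y$ of bead edges, and let $\lambda=3r(r-1)-1$. Then $\chi+\chi^Y/\lambda$ satisfies every clique tree inequality.*

**Corollary 13** *In the graphical setting, the comb, clique tree, path, crown and hypohamiltonian inequalities together leave a gap of at least $\frac{245}{214}$.*

To see this, take $r=4$ and $p_e=2q+2$. All coefficients are nonnegative, so $\chi+\chi^Y/35$ is feasible by Theorems 7, 9 and 12. Its cost divided by $L$ tends to $\frac{107}{105}$, while $Z^*/L$ tends to $\frac76$.

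Both theorems rest on a decomposition of the slack in (1). For the moment, let $G$ be any 2-edge-connected graph on $V$, and let $Y$ be any subset of its edges. Fix a clique tree inequality $ax\ge a_0$.

A *pair* $(H,T)$ is a handle and a tooth that intersect, and $H\cap T$ is a *part* of $T$. Let $K(H,T)$ be the set of edges of $G$ between $H\cap T$ and $T\setminus H$. The pair is *odd* or *even* according to the parity of $|K(H,T)\cap Y|$. We write $\mathrm{odd}(\cdot)$ and $\mathrm{even}(\cdot)$ for the numbers of such pairs containing a given handle or tooth.

Let $R(H)$ be the set of edges of $\delta_G(H)$ that lie in no $K(H,T)$. Let $T^\circ$ be the set of vertices of $T$ outside the handles. For $F\subseteq E(G)$, put

$$w_F(T)=\sum_{\text{parts }A\text{ of }T}|F\cap\delta(A)|+|F\cap\delta(T^\circ,V\setminus T)| .$$

This equals $|F\cap\delta(T)|+\sum_H|F\cap K(H,T)|$, so

$$a\chi^F=\sum_Tw_F(T)+\sum_H|F\cap R(H)|. \tag{4}$$

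Define

$$\kappa(T)=\sum_{\text{parts }A\text{ of }T}(d(A)-2)+|E(G)\cap\delta(T^\circ,V\setminus T)|,$$

$$\sigma(T)=\kappa(T)+\mathrm{odd}(T)-2,\qquad \sigma(H)=|R(H)|+\mathrm{even}(H)-1 .$$

There are $t+h-1$ pairs, so (4) with $F=E(G)$ gives

$$a\chi-a_0=\sum_T\sigma(T)+\sum_H\sigma(H). \tag{5}$$

Call a pair, and its part, *narrow* if $d(H\cap T)=2$ and $|K(H,T)|=1$. Let $\nu(T)$ be the number of narrow pairs of $T$.

**Lemma 14** *Every tooth $T$ has a set $S$ with $T^\circ\subseteq S\subseteq T$ such that all but at most $\kappa(T)$ edges of $\delta_G(S)$ lie in sets $K(H,T)$ of narrow pairs. In particular, $2\le d(S)\le\kappa(T)+\nu(T)$.*

**Proof:** Let $S$ consist of $T^\circ$ and those parts that have more edges to the rest of $T$ than to $V\setminus T$. An edge of $\delta_G(S)$ joins $T^\circ$ to $V\setminus T$, or joins an included part to $V\setminus T$, or joins an omitted part to the rest of $T$.

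Thus each part $A$ accounts for at most the smaller of its two classes of edges. If $d(A)\ge3$, this is at most $\lfloor d(A)/2\rfloor\le d(A)-2$. If $d(A)=2$, it is zero unless $A$ is narrow. A narrow part is omitted, and accounts only for its edge in $K(H,T)$. □

**Proof of Theorem 11:** Take $G=\Theta_\ell$ and $Y=E(G)$. Narrow pairs are odd, so $\sigma(T)\ge0$ by Lemma 14. Also $\sigma(H)\ge-1$, and equality forces $d(H)$ to be odd, so that $H$ contains a vertex of odd degree. There are two such vertices, and handles are disjoint. By (5), $a\chi\ge a_0-\min(h,2)$. Since $a_0\ge10$ for $h=1$ and $a_0\ge18$ for $h\ge2$, we get $\frac98\chi\in Q$.

For the lower bound, number the vertices of each path $0,\dots,\ell$. For $1\le i\le\ell-4$, take as handles the vertices numbered at most $i$ and those numbered at least $i+3$. Take the tooth $\{i,\dots,i+3\}$ on one path, and the teeth $\{i,i+1\}$ and $\{i+2,i+3\}$ on each of the other two. This gives $3(\ell-4)$ inequalities with right-hand side 18. Their sum is a sum of cuts with coefficient at most 16 on each edge of $\Theta_\ell$. Hence $16\,cx\ge54(\ell-4)$ on $Q$. □

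**Proof of Theorem 12:** Now $Y$ is the set of bead edges. We establish four facts and then redistribute the terms of (5).

*1. Handles.* If $R(H)$ is empty, then $\mathrm{odd}(H)$ is even by Lemma 3(a), so $\mathrm{even}(H)$ is odd. Hence $\sigma(H)\ge0$ always, and $\sigma(H)\ge2$ if $\mathrm{even}(H)\ge2$.

*2. Teeth with an odd pair.* Let $y$ be the number of bead edges between $T^\circ$ and $V\setminus T$. An edge between two parts lies in two of the sets $K(H,T)$. So $\mathrm{odd}(T)$ has the parity of the number of bead edges between $T^\circ$ and $T\setminus T^\circ$, which is the parity of $y$. Thus $\mathrm{odd}(T)+y\ge2$.

By Lemma 3(a), the part of an odd pair sends a bead edge to $V\setminus T$. Its cut therefore has at least two bead edges, and at least $|K(H,T)|+1$ edges in all. Call an odd pair *thick* if $|K(H,T)|\ge2$. We conclude that

$$w_Y(T)\ge\mathrm{odd}(T)+2,\qquad \sigma(T)\ge\text{the number of thick pairs of }T .$$

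*3. Deficient teeth.* Call $T$ *deficient* if $\sigma(T)<0$. By Step 2 it has no odd pair, so $\kappa(T)\le1$ and $\sigma(T)=\kappa(T)-2$. We claim that its narrow parts are beads and that $\kappa(T)+\nu(T)\ge r$.

For a narrow pair, the edge in $K(H,T)$ is a connector. By Lemma 3(d), each narrow part is a bead or the complement of a bead.

Take $S$ from Lemma 14. If $\kappa(T)+\nu(T)=2$, then $d(S)=2$ and $\delta_G(S)$ contains a connector of some narrow part $A$. Lemma 3(d) gives $S=A$ or $S=V\setminus A$, and both contradict $T^\circ\subseteq S\subseteq T$. So $\kappa(T)+\nu(T)\ge3$, and $\nu(T)\ge2$.

If one narrow part were the complement of a bead, another would be a proper subset of that bead, which is impossible. So each narrow part is a bead, with one of its hubs in $T$ and the other outside $T$. This proves the claim for $r=3$.

If $r\ge4$, no part separates hubs, because every part has $d\le3$. The hub in $T$ therefore lies in $T^\circ$. So $S$ separates hubs, and $\kappa(T)+\nu(T)\ge d(S)\ge r$.

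*4. Marked pairs.* Call the narrow pairs of deficient teeth *marked*. They are even. Suppose that $(H,T)$ is marked and $\sigma(H)=0$. We claim that $H$ has a thick pair or at least $2(r-1)$ odd pairs.

Here $R(H)$ is empty and all other pairs of $H$ are odd. One connector of the bead $H\cap T$ leads to a hub in $T\setminus H$. The other leaves $T$, so it lies in no set $K(H,T')$, and therefore leads to a hub in $H$. By Lemma 3(b), $\delta_G(H)$ meets at least $r$ links.

If no pair of $H$ is thick, $\delta_G(H)$ consists of one connector together with one bead edge for each odd pair. At least $r-1$ beads are then cut, each at least twice, which proves the claim.

*5. Redistribution.* Give each tooth the amount $\lambda\sigma(T)+w_Y(T)$ and each handle the amount $\lambda\sigma(H)$. By (4) and (5), it suffices to show that the total is nonnegative.

Put $\beta=6(r-1)$, so that $2\lambda=r\beta-2$ and $\beta\le\lambda$. Root the intersection tree at a handle, and make the following payments.

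- In an odd pair, the tooth pays the handle 3 if the handle is its parent, and 1 otherwise. It pays a further $\lambda$ if the pair is thick.
- In a marked pair, the handle pays the tooth $\beta$ if the tooth is its parent, and $\beta-2$ otherwise.

By Step 2, a tooth that is not deficient can afford its payments. A deficient tooth pays nothing and receives at least $\nu(T)\beta-2$. By Step 3, this is at least $2\lambda$ if $\sigma(T)=-2$, and at least $2\lambda-\beta\ge\lambda$ if $\sigma(T)=-1$.

A handle in $j\ge1$ marked pairs pays at most $j(\beta-2)+2$.

- If $j\ge3$, this is at most $(3\beta-4)+(j-3)\lambda\le(j-1)\lambda\le\lambda\sigma(H)$.
- If $j=2$, it is at most $2\lambda$, and $\sigma(H)\ge2$ by Step 1.
- If $j=1$, it is at most $\lambda$. This is covered if $\sigma(H)\ge1$ or if $H$ has a thick pair.

In the remaining case, $j=1$ and $H$ has at least $2(r-1)$ odd pairs by Step 4. If the marked tooth is its parent, $H$ receives at least $\beta$ and pays $\beta$. Otherwise it receives at least $\beta-2$ and pays $\beta-2$. All final amounts are therefore nonnegative. □

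## 5 Interpretation

The results have three consequences for the comparison begun in [8].

1. The gap of $SP$ is at most the strength of a class times the gap that the class leaves. For combs this product exceeds $\frac{10}9\cdot\frac{11}9$, and for clique trees it is at least $\frac87\cdot\frac{32}{27}$. Both numbers are larger than $\frac43$. So the $\frac43$ conjecture cannot be proved by bounding these two factors separately.

2. Goemans observed that, on the three-path instance, combs close at most $\frac13$ of the difference $Z^*-Z_{SP}$ and clique trees at most $\frac37$. By Theorem 11, the limiting fraction for clique trees on $\Theta_\ell$ is exactly $\frac38$. On the instances of Corollary 2(1) with $r=3$, combs close nothing, and clique trees close at most $\frac3{17}$ in the limit. With $r=4$, the five classes together close at most $\frac4{35}$ in the limit. The fractions involving clique trees refer to the graphical setting.

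3. By [8, Theorem 2], the gap of a graphical relaxation is the largest strength, relative to that relaxation, of a facet of the graphical travelling salesman polyhedron. By Corollary 13, some facet outside the five classes has strength above $\frac87$ even after all five have been added. No clique tree is that strong relative to $SP$ alone.

## 6 Concluding remarks

We have not proved a matching upper bound for any row of Table 1. The Petersen substitution shows that the natural value $\frac{11}9$ is not the gap of the comb relaxation, and we see no reason for $\frac{131}{107}$ to be exact. It would be particularly interesting to decide whether this gap is smaller than $\frac43$.

The results of Sections 4.2–4.4 are proved only without degree constraints. They also concern only the five tabulated classes of [8], and not the planted clique trees mentioned there. Extending Corollary 13 in either direction remains open.
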